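\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Polar Transforms that Polarize Quickly\\ under Every Interleaver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time-shifted Gelfand-Pinsker coding applies a polar transform to channels that are not identical, and their order affects the speed of polarization. One fixed transform is shown to be fast for all channels and all orders at once. For $\rho,\beta>0$ with $\rho+\beta<1/4$, there is a binary linear transform of each length $n$, with $O(n\log n)$ successive cancellation decoding, that polarizes all but $O(n^{1-\rho})$ bits of every string of independent binary sources to the level $2^{-n^\beta}$. Only the choice of data and frozen positions depends on the string. Every scaling exponent above 4 is thus achievable for non-stationary binary-input symmetric channels without sorting or random interleaving. The proof is existential and uses one large kernel and Ramanujan graphs. An explicit variant with the $2\times2$ kernel has a finite but very large bound on the exponent. For binary auxiliaries and under a degradedness condition, one obtains time-shifted broadcast codes with a polynomially small gap to Marton's bound for every interleaver.
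\end{abstract}

\section{Introduction}

Polar codes~\cite{Arikan09} approach the capacity of a stationary symmetric channel with a gap $O(n^{-1/\mu})$, where $\mu$ is called the scaling exponent~\cite{GX15,HAU14}. For Ar{\i}kan's transform one has $\mu\le4.63$~\cite{WLVG22}. Large kernels bring $\mu$ close to the optimal value 2: the paper~\cite{FHMV17} treats erasure channels; the papers~\cite{GRY19,WD19} treat general channels with kernels matched to the channel; and~\cite{WG24} bounds how many kernels one must keep.

Non-identical channels are less well understood. Alsan and Telatar~\cite{AT16} proved that they polarize, without a polynomial speed. Mahdavifar~\cite{Mahdavifar20} obtained $\mu\le8.54$ (10.78 in an earlier version) by sorting the channels before every stage and skipping some butterflies, so his transform changes with the channels. The paper~\cite{Ozyilkan26} permutes at random before every stage, and~\cite{ST24} treats particular puncturing and shortening patterns.

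Runge and Kramer~\cite{RK24} met the same difficulty in time-shifted alternating (TSA) Gelfand-Pinsker coding, which achieves Marton's region~\cite{Marton79} with encoders that know the interference on part of each block. Their proof of polarization needs a random interleaver, and they observed that some interleavers polarize faster than others.

This paper asks whether a single low-complexity transform can be fast for \emph{all} strings of independent channels. Ar{\i}kan's transform is not: already for the two channels of TSA coding, some interleaver leaves a fraction at least $(\log n)^{-1/2-o(1)}$ of the bits unpolarized (Proposition~\ref{prop:slow}). A fixed permutation of the inputs cannot help, since the order of the channels can undo it.

Our main result is that a fixed wiring \emph{inside} the transform does help. With one large kernel, it gives every $\mu>4$ for all strings of independent binary sources simultaneously (Theorem~\ref{thm:main}). This improves the exponent of~\cite{Mahdavifar20} and removes the dependence of the transform on the channels. The kernel size does not grow with $n$, but it is far too large for practice, and we do not show that 4 is optimal. A second construction is explicit and only rewires Ar{\i}kan's butterflies (Theorem~\ref{thm:explicit}).

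The use of expanders is borrowed from sorting networks~\cite{AKS83}, where butterfly-like wirings are known to have bad inputs~\cite{PS94}. Random kernels and partial distances are used as in~\cite{KSU10,GRY19,WD19}, and square-root potentials as in~\cite{GX15,HAU14}. The new steps are a kernel that works for all strings (Lemma~\ref{lem:kernel}) and a proof that no string can defeat two consecutive stages (Lemma~\ref{lem:mix}).

Section~\ref{sec:prelim} introduces recursive transforms and the bad interleaver. Section~\ref{sec:large} proves the main result, and Section~\ref{sec:small} gives the explicit construction. Section~\ref{sec:tsa} returns to TSA coding, and Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Logarithms are to base 2, $(x)_+=\max(x,0)$, and $h_2$ is the binary entropy function. A \emph{source} $W=(X;Y)$ is a bit $X$ with discrete side information $Y$. With $D=P_{X|Y}(0|Y)-P_{X|Y}(1|Y)$, define
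\[
H(W)=H(X|Y),\quad Z(W)=\E\sqrt{1-D^2},\quad K(W)=\E|D|.
\]
The least error probability of guessing $X$ from $Y$ is $(1-K)/2$. We use the standard bounds
\begin{equation}\label{eq:basic}
H\le Z,\quad 1-H\le K,\quad Z^2+K^2\le1\le Z+K.
\end{equation}

A \emph{string} is a tuple of independent sources $W_t=(X_t;Y_t)$, $1\le t\le n$, with arbitrary distributions. An invertible binary matrix $G$ gives $\bar X^n=X^nG^{-1}$ and the \emph{outputs} $\bar W_i=(\bar X_i;\bar X^{i-1},Y^n)$, whose parameters are written $H_i,Z_i,K_i$. The chain rule gives $\sum_iH_i=\sum_tH(W_t)=:nh$. For a level $\delta$, let
\[
\mathcal L=\{i:Z_i\le\delta\},\qquad \mathcal H=\{i:K_i\le\delta\},
\]
and let $\mathcal N$ be the set of indices in neither. By \eqref{eq:basic},
\begin{equation}\label{eq:count}
|\mathcal H|\ge nh-|\mathcal N|-n\delta,\quad
|\mathcal L|\ge n(1-h)-|\mathcal N|-n\delta.
\end{equation}

\subsection{Recursive Transforms}

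A \emph{kernel} is an invertible binary $\ell\times\ell$ matrix. A \emph{step} partitions a string into ordered blocks of $\ell$ sources and applies the kernel to each block. The $i$-th outputs of the blocks are independent and form a string, called the $i$-th \emph{child}. Further steps are applied to the children until all strings have length one. Different children may use different partitions, as in~\cite{Mahdavifar20}. We call the collection of partitions the \emph{wiring}.

The overall map is linear and invertible. The final bits that descend from a child determine that child's bits. Hence, by induction, the final sources in lexicographic order are the outputs $\bar W_i$ of the overall map.

Successive cancellation (SC) works for every wiring. For $i=1,\dots,\ell$, one computes the posterior of the $i$-th output of each block and then processes the $i$-th child recursively. For fixed $\ell$ this takes $O(n\log n)$ operations.

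Ar{\i}kan's $2\times2$ kernel, the \emph{butterfly}, maps $W,W'$ to
\[
W^-=(X\oplus X';Y,Y'),\quad W^+=(X';X\oplus X',Y,Y').
\]
We have $H(W^-)\ge H(W)$, and direct calculation gives
\begin{align*}
Z(W^+)&=Z(W)Z(W'),& Z(W^-)&=\E\sqrt{1-D^2D'^2},\\
K(W^-)&=K(W)K(W'),& K(W^+)&=\E\max(|D|,|D'|).
\end{align*}
Thus, for both $Z$ and $K$, input values $\zeta,\zeta'$ produce the outputs
\begin{equation}\label{eq:butterfly}
\zeta\zeta'\quad\text{and a value in}\quad[\max(\zeta,\zeta'),\,\zeta+\zeta'-\zeta\zeta'].
\end{equation}

\subsection{A Bad Interleaver for Ar{\i}kan's Wiring}

A TSA encoder generates a word $U^n$ and knows the other user's symbols $V_t$ at $n_1$ positions. Its string has $n_1$ copies of $W_{[1]}=(U;V)$ and $n-n_1$ copies of $W_{[0]}$, which is $U$ without side information. The interleaver sets their order. The next result motivates changing the wiring. It uses one layer of the Boolean cube; a related count of mediocre channels that never meet appears in~\cite{YM26}.

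\begin{prop}\label{prop:slow}
Let $U$ be binary, $0<I(U;V)<1$, $n=2^m$, and $n_1/n\to\alpha\in(0,1)$. Put $\eta=(1-I(U;V))/2$. For all large $m$, there is an order for which Ar{\i}kan's transform has at least $n/(\sqrt m\log^3m)$ outputs with $\min(Z_i,K_i)\ge\eta/4$.
\end{prop}

\begin{proof}
Choose $j$ with $2^j=\Theta(\log^{5/2}m)$ and consider the transform of length $2^j$. By the stationary results~\cite{AT09,HY13}, the all-$W_{[0]}$ string has a fraction $H(U)-o(1)$ of outputs with entropy at least $1-1/m$. The all-$W_{[1]}$ string has a fraction $1-H(U|V)-o(1)$ with entropy at most $1/m$. Some index $s$ therefore has both properties. Replace $W_{[0]}$ by $W_{[1]}$ one position at a time. No output entropy increases, and each replacement lowers their sum by $I(U;V)$. So some mixed string has $H_s\in[\eta,1-\eta]$.

Index the $n$ positions by $\{0,1\}^m$. The $i$-th stage joins positions that differ in coordinate $i$, and puts $W^-$ where this coordinate is 0. Let $d=m-j-1$, and choose $\tau$ so that a fraction $\alpha+o(1)$ of the $y\in\{0,1\}^d$ have weight $|y|>\tau$. Fill the $2^j$ positions $(\cdot,y,0)$ with $W_{[0]}$ if $|y|<\tau$, with the mixed string if $|y|=\tau$, and with $W_{[1]}$ if $|y|>\tau$. Fill the other half of the positions so that $W_{[1]}$ occurs $n_1$ times.

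Consider the positions $(s,y,0)$ after $j$ stages. In the next $d$ stages, each butterfly moves a non-negative amount of entropy from some $y$ to a neighbor of lower weight. The layers below $\tau$ have room for at most $1/m$ per position, and the layers above $\tau$ hold at most $1/m$ per position. So at most $2^d/m$ enters or leaves layer $\tau$. This layer has $\Theta(2^d/\sqrt m)$ positions. Almost all of them therefore keep an entropy in $[\eta/2,1-\eta/2]$, and hence $\min(Z,K)\ge\eta/2$.

In the last stage, each of these sources meets a partner with $Z\ge1/2$ or $K\ge1/2$. By \eqref{eq:butterfly}, one of the two outputs has $\min(Z,K)\ge\eta/4$. This gives $\Omega(n2^{-j}/\sqrt m)$ such outputs.
\end{proof}

\section{Polarization with a Large Kernel}\label{sec:large}

\begin{thm}\label{thm:main}
Let $\rho,\beta>0$ and $\rho+\beta<1/4$. There are a constant $c$ and, for every $n$, an invertible binary $n\times n$ matrix with $O(n\log n)$ encoding and SC decoding such that every string of $n$ sources satisfies
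\[
|\mathcal N|\le c\,n^{1-\rho}\quad\text{for }\delta=2^{-n^\beta}.
\]
If the sources are identically distributed, the same matrix gives $|\mathcal N|\le c\,n^{1-2\rho-\beta}$.
\end{thm}

For channel coding, take uniform inputs to any $n$ independent binary-input channels, place data in $\mathcal L$, and freeze the other bits to suitable values. By \eqref{eq:count}, the rate is within $O(n^{-\rho})$ of the average symmetric capacity, and the SC error probability is at most $n2^{-n^\beta}$. This includes every puncturing pattern, since a punctured position is a channel of capacity zero.

The set $\mathcal L$ must depend on the channels. By the Plotkin bound, some pattern of $(1-R)n/2+o(n)$ erasures defeats any fixed binary linear code of rate $R$.

The idea of the proof is as follows. A string can make one step useless by being noiseless on some blocks and fully noisy on the others. But then all $\ell$ children look alike. They use $\ell$ different partitions, and one pattern cannot be aligned with many of these.

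\subsection{Code Construction}

Let $\ell$ be a large power of two. We write $A\lesssim B$ if $A\le c_0(\log\ell)^{c_0}B$ for an absolute constant $c_0$. Define $\varphi(0)=0$ and
\begin{equation}\label{eq:phi}
\varphi(\zeta)=\max\Big\{\min(1,\ell^3\zeta),\ \frac{1}{\ell^2(1+\log(1/\zeta))^2}\Big\}.
\end{equation}
Give each source the weights $a(W)=\varphi(Z(W))$ and $b(W)=\varphi(K(W))$. By \eqref{eq:basic},
\begin{equation}\label{eq:ab}
H\le a\le1,\qquad 1-H\le b\le1.
\end{equation}

The first lemma says that one kernel nearly sorts every string: about $\theta$ noisy outputs come first and the noiseless ones follow. Misplaced outputs are allowed, and each is charged its distance from $\theta$. The proof is in Section~\ref{sec:kernel}.

\begin{lem}\label{lem:kernel}
For every large power of two $\ell$, there is a kernel such that every string of $\ell$ sources, with $\theta=\sum_tH(W_t)$, satisfies
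\begin{multline}\label{eq:kernel}
\sum_{i=1}^{\ell}\big[(i-\theta)_+\,a(\bar W_i)+(\theta+1-i)_+\,b(\bar W_i)\big]\\
\lesssim\min\Big\{\sum_ta(W_t),\ \sum_tb(W_t)\Big\}.
\end{multline}
\end{lem}

For functions on a finite set, $\E$, $\Var$ and $\|f\|=(\E f^2)^{1/2}$ refer to the uniform distribution. Given a partition $\Pi_i$ of the set, let $P_if$ be $f$ averaged over each block of $\Pi_i$, and let $Q_if=P_if-\E f$.

\begin{lem}\label{lem:graph}
A set of size $\ell2^j$, $j\ge0$, has partitions $\Pi_1,\dots,\Pi_\ell$ into blocks of size $\ell$ such that, for all $f$,
\begin{equation}\label{eq:spectral}
\sum_{i=1}^{\ell}\|Q_if\|^2\le4\Var f.
\end{equation}
\end{lem}

\begin{proof}
An $\ell$-regular bipartite graph is Ramanujan if its biadjacency matrix $M$ has norm at most $2\sqrt{\ell-1}$ on vectors of mean zero. Every such graph has a Ramanujan 2-lift~\cite{MSS15}. Start from the complete bipartite graph with $\ell$ vertices per side, give the right vertices distinct colors, and lift $j$ times. Each left vertex still has exactly one neighbor of each color. So the neighborhoods of the right vertices of color $i$ form a partition $\Pi_i$ of the left side. With the columns of $M$ indexed by the left side, $\sum_iP_i=M^TM/\ell$. The $P_i$ are orthogonal projections, and \eqref{eq:spectral} follows.
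\end{proof}

A \emph{round} consists of two steps with the kernel of Lemma~\ref{lem:kernel}. The first step uses any partition; let $\mathcal B$ be its set of blocks. All $\ell$ children are indexed by $\mathcal B$. In the second step, child $i$ uses the partition $\Pi_i$ of $\mathcal B$ from Lemma~\ref{lem:graph}.

For $n=\ell^{2r}$, the transform has $r$ rounds. For general $n$, split the positions according to the base-$\ell^2$ expansion of $n$ and transform the pieces separately.

\subsection{Analysis}

Let $\bar a,\bar b$ be the mean weights of a string, and define its potential
\[
\Psi=\sqrt{\min(\bar a,\bar b)}.
\]

\begin{lem}\label{lem:step}
Apply one step to a string with potential $\Psi$. Let $\theta$ be the total entropy of a uniformly chosen block, and let $\sigma^2=\Var(\theta/\ell)$. Then $\sigma\le\Psi$, and the potentials $\Psi_i$ of the children satisfy
\[
\frac1\ell\sum_i\Psi_i\lesssim\frac{\Psi}{\sqrt\ell}+\sigma.
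\]
\end{lem}

\begin{proof}
By \eqref{eq:ab}, $\min(\E\theta,\ell-\E\theta)\le\ell\Psi^2$. Since $0\le\theta\le\ell$, this gives $\sigma\le\Psi$. It also shows that an integer $i_0$ nearest to $\E\theta$ has $\E(\theta-i_0)^2\le\ell^2\sigma^2+\ell\Psi^2$.

For $i>i_0$, put $w_i=i-i_0$ and $e_i=a(\bar W_i)$. For $i\le i_0$, put $w_i=i_0+1-i$ and $e_i=b(\bar W_i)$. Here $\bar W_i$ is the output of the chosen block, so $\Psi_i^2\le\E e_i$.

If $w_i\ge2|\theta-i_0|$, then $w_i$ is at most twice the coefficient of $e_i$ in \eqref{eq:kernel}. The other $w_i$ sum to at most $8(\theta-i_0)^2$. Averaging over the blocks gives
\[
\sum_iw_i\Psi_i^2\lesssim\ell\Psi^2+\ell^2\sigma^2.
\]
The claim follows from Cauchy-Schwarz and $\sum_i1/w_i\lesssim1$.
\end{proof}

\begin{lem}\label{lem:mix}
Apply one round to a string with potential $\Psi$, and let $\sigma_i$ be the value of $\sigma$ for the step applied to child $i$. Then
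\[
\frac1\ell\sum_i\sigma_i\lesssim\frac{\Psi}{\sqrt\ell}.
\]
\end{lem}

\begin{proof}
For $v\in\mathcal B$, let $f_i(v)$ be the entropy of the $i$-th output of block $v$, and let $\theta(v)=\sum_if_i(v)$. Then $\sigma_i=\|Q_if_i\|$.

We use only \eqref{eq:ab}--\eqref{eq:spectral}. These are unchanged if we replace $H$ by $1-H$ and $i$ by $\ell+1-i$ and swap $a$ with $b$. So we may assume $\bar a\le\bar b$. With $S=\ell\Psi^2$, we then have $\E\theta\le S$, and we must show $\sum_i\sigma_i\lesssim\sqrt S$.

Write $f_i=1\{\theta\ge i\}+e_i$. We claim
\begin{equation}\label{eq:residual}
\E\sum_i(1+|i-\theta|)\,|e_i|\lesssim S.
\end{equation}
Indeed, $|e_i|\le b(\bar W_i)$ for $i\le\theta$, and $|e_i|\le a(\bar W_i)$ for $i\ge\theta+1$, so \eqref{eq:kernel} covers these terms. At most one index remains, and it contributes at most $2f_i\le2\theta$.

\paragraph*{Dyadic Intervals}
Consider the intervals $J=[js,(j+1)s)$ with $s\in\{1,2,4,\dots,\ell\}$ and $0\le j\le\ell/s$. Let $\chi_J=1\{\theta\in J\}$. Write $J\sim i$ if the distance from $i$ to $J$ is at most $2s$. Each $J$ has at most $6s$ such indices, so \eqref{eq:spectral} and Cauchy-Schwarz give
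\[
\sum_{i:\,J\sim i}\|Q_i\chi_J\|\le\sqrt{24\,s\Var\chi_J}.
\]
Fix $s$. For $j=0$ we have $s\Var\chi_J\le s\Pr(\theta\ge s)\le S$. For the other intervals, $\sum_{j\ge1}js\Var\chi_J\le\E\theta\le S$. Apply Cauchy-Schwarz with $\sum_j1/j\lesssim1$ and sum over $s$ to obtain
\begin{equation}\label{eq:dyadic}
\sum_i\sum_{J\sim i}\|Q_i\chi_J\|\lesssim\sqrt S.
\end{equation}

\paragraph*{Threshold Part}
The binary expansion of $i$ splits $[0,i)$ into dyadic intervals, each with $J\sim i$. Since $Q_i$ annihilates constants, \eqref{eq:dyadic} gives $\sum_i\|Q_i1\{\theta\ge i\}\|\lesssim\sqrt S$.

\paragraph*{Residual Part}
Split $e_i=\sum_se_{i,s}$, where
\[
e_{i,s}=e_i\cdot1\{s\le1+|i-\theta|<2s\}.
\]
Let $\chi_{i,s}$ be the sum of $\chi_J$ over the $J\sim i$ of length $s$, and let $q_{i,s}=\E\chi_{i,s}$. Then $|e_{i,s}|\le\chi_{i,s}$ and $\sum_iq_{i,s}\le6s$.

The function $y=P_i|e_{i,s}|$ satisfies $0\le y\le q_{i,s}+Q_i\chi_{i,s}$. Multiplying by $y$ and averaging gives
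\[
\|y\|^2\le q_{i,s}\E|e_{i,s}|+\|y\|\,\|Q_i\chi_{i,s}\|.
\]
Therefore
\[
\|Q_ie_{i,s}\|\le\|y\|\le\sqrt{q_{i,s}\E|e_{i,s}|}+\|Q_i\chi_{i,s}\|.
\]
Sum over $i$. By Cauchy-Schwarz and \eqref{eq:residual}, the first terms total at most $(6s\sum_i\E|e_{i,s}|)^{1/2}\lesssim\sqrt S$. The second terms are covered by \eqref{eq:dyadic}. Summing over the $1+\log\ell$ values of $s$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Psi_{ij}$ be the potentials of the $\ell^2$ strings produced by a round. Lemma~\ref{lem:step} for the first step gives $\frac1\ell\sum_i\Psi_i\lesssim\Psi$. For the second step, Lemmas~\ref{lem:step} and~\ref{lem:mix} give
\begin{equation}\label{eq:round}
\frac1{\ell^2}\sum_{i,j}\Psi_{ij}\lesssim\frac1\ell\sum_i\Big(\frac{\Psi_i}{\sqrt\ell}+\sigma_i\Big)\lesssim\frac{\Psi}{\sqrt\ell}.
\end{equation}
Let $\gamma=\rho+\beta<1/4$. Fix $\ell$ so large that the left side of \eqref{eq:round} is at most $\ell^{-2\gamma}\Psi$ for all strings.

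For a piece of length $N=\ell^{2r}$, the potentials of the $N$ outputs then sum to at most $N^{1-\gamma}$. There are fewer than $\ell^2$ pieces of each length, so the sum over all $n$ outputs is $O(n^{1-\gamma})$. By \eqref{eq:phi}, each output in $\mathcal N$ has potential at least $n^{-\beta}/(2\ell)$. Hence $|\mathcal N|=O(n^{1-\rho})$.

If the sources are identically distributed, then $\sigma=0$ in every step. For large $\ell$, each round then gains a factor $\ell^{-4\gamma}$, and $|\mathcal N|=O(n^{1-2\gamma+\beta})$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:kernel}}\label{sec:kernel}

A direct union bound over strings is too costly, because the side information can have any distribution. We instead take a union bound over posterior probabilities, and pass to strings with the blowing-up property of product measures~\cite{Marton86}.

Let $\lambda=\log\ell$ and $\eta=\ell^{-20}$. Draw the kernel $G$ uniformly among the invertible matrices. Let $g_i$ be the rows of $G$ and $g_i'$ the columns of $G^{-1}$, so that $x=\sum_i\bar x_ig_i$ and $\bar x_i=x\cdot g_i'$. Define
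\begin{align*}
\mathcal C_i&=g_i+\spn(g_{i+1},\dots,g_\ell),\\
\mathcal C_i'&=g_i'+\spn(g_1',\dots,g_{i-1}').
\end{align*}
Given the later rows, $\mathcal C_i$ is a uniform nontrivial coset, and it contains a fixed word with probability at most $2^{1-i}$. Given the earlier columns, $\mathcal C_i'$ contains a fixed word with probability at most $2^{i-\ell}$.

\paragraph*{Distances}
Let $d_i,d_i'\ge1$ be the minimum weights in $\mathcal C_i,\mathcal C_i'$. There are at most $\ell^d$ nonzero words of weight at most $d$. By a union bound, with probability $1-O(\ell^{-2})$ all $i$ satisfy
\begin{equation}\label{eq:dist}
d_i>\frac{i}{4\lambda},\qquad d_i'>\frac{\ell+1-i}{4\lambda}.
\end{equation}

\paragraph*{Words without Side Information}
For $q\in[0,1/2]^\ell$, let $\mu_q$ be the product of the Bernoulli$(q_t)$ distributions. Let $\epsilon_i(q)$ be the least error probability of guessing $\bar X_i$ from $\bar X^{i-1}$ when $X\sim\mu_q$. It is non-decreasing in $q$: a larger $q$ is obtained by adding independent noise, and revealing this noise restores the original problem.

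For $z\in\{1,\dots,\ell/2\}^\ell$, let $\mathcal T_z$ be a smallest set with $\mu_{z/\ell}(\mathcal T_z)\ge1-\eta$. Obtain $\nu_z$ from $\mu_{(z-1)/\ell}$ by deleting all atoms above a level, chosen as low as possible subject to deleting mass at most $\eta$. Put
\begin{align*}
F_i(z)&=\mu_{z/\ell}\{x:(x+\mathcal C_i)\cap\mathcal T_z\ne\emptyset\},\\
F_i'(z)&=\sum_{u\in\mathcal C_i'}\Big(\sum_x\nu_z(x)(-1)^{u\cdot x}\Big)^2.
\end{align*}
For $(z-1)/\ell\le q\le z/\ell$, we have
\begin{equation}\label{eq:pointwise}
\epsilon_i(q)\le\eta+F_i(z),\qquad1-2\epsilon_i(q)\le\eta+\sqrt{F_i'(z)}.
\end{equation}
For the first bound, pass to $z/\ell$ and guess according to any word of $\mathcal T_z$ that is consistent with $\bar X^{i-1}$. For the second, pass to $(z-1)/\ell$ and use
\[
1-2\epsilon_i=\sum_{\bar x^{i-1}}\big|\Pr(\bar x^{i-1},0)-\Pr(\bar x^{i-1},1)\big|.
\]
Replacing the distribution by $\nu_z$ changes this sum by at most $\eta$. Cauchy-Schwarz and Parseval's identity bound the new sum by $\sqrt{F_i'(z)}$.

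Given the later rows, the mean of $F_i(z)$ is at most $2^{1-i}|\mathcal T_z|$. Given the earlier columns, the mean of $F_i'(z)$ is at most $2^i\max_x\nu_z(x)$, again by Parseval's identity.

\paragraph*{Choice of the Kernel}
For $1\le k\le\ell$, let $\mathcal Z_k$ contain the $z$ with at most $k$ entries different from 1, and those with at most $k$ entries different from $\ell/2$. Then $|\mathcal Z_k|\le\ell^{2k}$. Define
\[
\theta(z)=\sum_th_2(z_t/\ell),\quad r=\lceil\lambda\sqrt k\rceil,\quad w=\lambda^3\sqrt k.
\]

Call $z'$ a neighbor of $z\in\mathcal Z_k$ if they differ in at most $r$ entries. There are at most $\ell^{2r}$ neighbors. Under $\mu_{z'/\ell}$ or $\mu_{(z'-1)/\ell}$, the self-information is a sum of independent terms in $[0,\lambda]$. Its mean is within $r+\lambda+2$ of $\theta(z)$, because $\ell h_2(1/\ell)\le\lambda+2$. All but $k+r$ terms have variance $O(\lambda^2/\ell)$, so the total variance is $O(k\lambda^3)$. Bernstein's inequality gives
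\begin{align*}
\log|\mathcal T_{z'}|&\le\theta(z)+O(\lambda^2\sqrt k),\\
\log\max_x\nu_{z'}(x)&\le-\theta(z)+O(\lambda^2\sqrt k).
\end{align*}

Call $i$ \emph{exceptional} for $(k,z)$ in either of two cases:
\begin{itemize}
\item $i\ge\theta(z)+w$ and $F_i(z')>\eta$ for some neighbor $z'$;
\item $i\le\theta(z)-w$ and $F_i'(z')>\eta$ for some neighbor $z'$.
\end{itemize}
The first event depends only on $g_i,\dots,g_\ell$. By Markov's inequality and a union bound over the neighbors, its probability given $g_{i+1},\dots,g_\ell$ is at most
\[
2^{-|i-\theta(z)|+O(\lambda^2\sqrt k)}\le2^{-|i-\theta(z)|/2}.
\]
The same bound holds for the second event given the earlier columns.

Let $\Sigma$ be the sum of $|i-\theta(z)|$ over the exceptional indices of one kind. Exposing the rows from last to first, or the columns from first to last, gives $\E2^{\Sigma/4}\le(1+2^{-w/4})^\ell\le2$. So $\Sigma>4(2k+3)\lambda$ has probability at most $2\ell^{-2k-3}$. By a union bound, we can fix a kernel that satisfies \eqref{eq:dist} and
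\begin{equation}\label{eq:exceptions}
\sum_{i\text{ exceptional}}|i-\theta(z)|=O(k\lambda)\quad\text{for all }k,\ z\in\mathcal Z_k.
\end{equation}

Now take any string of $\ell$ sources. If $\sum_ta(W_t)\le\sum_tb(W_t)$, call $t$ \emph{active} when $Z(W_t)>\ell^{-3}$, and call 1 the default entry. Otherwise, call $t$ active when $K(W_t)>\ell^{-3}$, and call $\ell/2$ the default entry. The number $k$ of active positions is at most the minimum in \eqref{eq:kernel}.

\paragraph*{Strings with $k\ge1$}
Given $Y^\ell$, the word $X^\ell$ is a known shift of a word with distribution $\mu_q$, where $q_t=(1-|D_t|)/2$. By linearity, $(1-K_i)/2=\E\epsilon_i(q)$.

Let $z_t=\max(1,\lceil\ell q_t\rceil)$; these entries are independent. By Markov's inequality, an inactive entry differs from the default with probability at most $\ell^{-2}$. So more than 20 of them differ with probability at most $\eta$. Let $z^\circ\in\mathcal Z_k$ be $z$ with all inactive entries reset to the default. Chebyshev's inequality gives $|\theta(z^\circ)-\theta|\le\sqrt k+\lambda+3\le w$ with probability at least $3/4$.

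Call $i$ \emph{bad} if $i\ge\theta+2w$ and $\Pr(F_i(z)>\eta)>2\eta$, or if $i\le\theta-2w$ and $\Pr(F_i'(z)>\eta)>2\eta$. For a bad $i$, let $\mathcal E_i$ be the set of values of $z^\circ$ within Hamming distance 20 of a vector at which $F_i$, respectively $F_i'$, exceeds $\eta$. Then $\Pr(z^\circ\in\mathcal E_i)\ge\eta$.

The distance from $z^\circ$ to $\mathcal E_i$ is a 1-Lipschitz function of $k$ independent entries. Each of its tails at a deviation $u$ from the mean has probability at most $e^{-2u^2/k}$~\cite{McDiarmid89}. Hence its mean is at most $\sqrt{10k\ln\ell}$, and it exceeds $2\sqrt{10k\ln\ell}\le r-20$ with probability at most $\eta$.

Thus one value $z^*$ of $z^\circ$ is within distance $r-20$ of all the $\mathcal E_i$ and has $|\theta(z^*)-\theta|\le w$. Every bad index is exceptional for $(k,z^*)$. We can now bound the left side of \eqref{eq:kernel}.
\begin{itemize}
\item The bad indices contribute $O(k\lambda)$ by \eqref{eq:exceptions}.
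\item The indices with $|i-\theta|<2w$ contribute $O(w^2)=O(k\lambda^6)$.
\item For any other index, \eqref{eq:pointwise} and \eqref{eq:basic} give $Z_i\le4\ell^{-10}$ if $i>\theta$, and $K_i\le4\ell^{-10}$ if $i<\theta$. The weight in \eqref{eq:kernel} is then at most $\ell^{-2}$, so these indices contribute $O(1)$.
\end{itemize}

\paragraph*{Strings with $k=0$}
We use
\begin{equation}\label{eq:union}
Z_i\le\sum_{u\in\mathcal C_i}\prod_{t:u_t=1}Z(W_t),\quad
K_i\le\sum_{u\in\mathcal C_i'}\prod_{t:u_t=1}K(W_t).
\end{equation}
The first bound holds because subadditivity of the square root gives $Z_i\le\sum_{u\in\mathcal C_i}\sum_{x,y}\sqrt{P(x,y)P(x+u,y)}$. For the second, write $K_i=\E[\xi(\bar X^{i-1},Y^\ell)(-1)^{\bar X_i}]$ with $|\xi|\le1$, and expand $\xi$ in the characters of $\bar X^{i-1}$. Each coefficient has modulus at most 1.

Suppose first that all $Z(W_t)\le\ell^{-3}$. Let $S$ be their sum and $\zeta$ their maximum. Then $\theta\le S\le\ell^{-2}$ and $\ell^3S\le\sum_ta(W_t)$. The $b$-terms of \eqref{eq:kernel} total at most $\theta$.

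For the $a$-terms, \eqref{eq:union} gives $Z_i\le2S^{d_i}\le\zeta^{d_i/2}$. We treat the two parts of \eqref{eq:phi} in turn. By \eqref{eq:dist}, $d_i=1$ only if $i<4\lambda$, so
\[
\sum_ii\,\ell^3Z_i\le\ell^3S\,(32\lambda^2+2\ell^2S)\lesssim\sum_ta(W_t).
\]
Also $1+\log(1/Z_i)\ge d_i(1+\log(1/\zeta))/4$. By \eqref{eq:dist}, the second part of \eqref{eq:phi} contributes at most
\[
16\,\varphi(\zeta)\sum_i\frac{i}{d_i^2}\lesssim\varphi(\zeta)\le\sum_ta(W_t).
\]

If instead all $K(W_t)\le\ell^{-3}$, repeat the argument with $K$, $b$, $d_i'$, $\ell+1-i$ and $\ell-\theta$ in place of $Z$, $a$, $d_i$, $i$ and $\theta$. This proves Lemma~\ref{lem:kernel}.\hfill$\square$

\section{Polarization with Ar{\i}kan's Butterflies}\label{sec:small}

The next construction is explicit and has the same number of operations as Ar{\i}kan's transform. The constant $\kappa$ from its proof is very small.

\begin{thm}\label{thm:explicit}
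There are absolute constants $c,\kappa>0$ and, for each $n=2^m$, an explicit wiring of $nm/2$ butterflies such that every string of $n$ sources satisfies $|\mathcal N|\le c\,n^{1-\kappa}$ for $\delta=2^{-n^\kappa}$.
\end{thm}

\begin{proof}
We use the eight permutations $\pi_s$ of $\mathbb Z_q^2$ that map $(x,y)$ to
\[
(x\pm2y,y),\ (x\pm(2y+1),y),\ (x,y\pm2x),\ (x,y\pm(2x+1)).
\]
They form the Margulis-Gabber-Galil expander: for every $q$, their average has norm at most $\omega=5\sqrt2/8$ on functions of mean zero~\cite[Sec.~8]{HLW06}.

\paragraph*{Code Construction}
A round acts on a string of length $16q^2$. Arrange it in columns of eight sources, indexed by $\{0,1\}\times\mathbb Z_q^2$. Apply Ar{\i}kan's transform of length 8 to each column. These three steps produce eight strings. In the $s$-th string, a fourth step pairs position $(0,v)$ with $(1,\pi_s(v))$.

If $m$ is odd, begin with one arbitrary step. Apply rounds while the length is at least 16, and finish with arbitrary steps. There are at least $(m-3)/4$ rounds.

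\paragraph*{One Butterfly}
The function $\psi(\zeta)=\int_0^1\zeta^u\,du=(1-\zeta)/\ln(1/\zeta)$ is increasing and concave on $[0,1]$. Fix one of the parameters $Z,K$, and call its image under $\psi$ the \emph{value} of a source.

Let a butterfly have input values $x=\psi(\zeta)\ge y=\psi(\zeta')$ and output values $x'\ge y'$. By \eqref{eq:butterfly} and concavity, $x'\ge x$, $y'\le y$, and $x'+y'\le x+y$. Moreover,
\[
x'-y'\ge\int_0^1\zeta^u(1-\zeta'^u)\,du.
\]
If $\zeta\ge1/2$, this is at least $(1-y)/2$. Otherwise it is at least $\psi(\zeta)-\psi(\zeta^2)=x(1-\zeta)/2\ge x/4$. With $e(x,y)=x(1-y)+y(1-x)$, both cases give
\begin{equation}\label{eq:spread}
x'-y'\ge e(x,y)/8.
\end{equation}

\paragraph*{One Round}
Let $p$ be the mean value of a string, let $p_1',\dots,p_{16}'$ be the means after a round, and put $\Delta=p-\min_jp_j'$. The mean of a string is at least the average of its children's means. So every string in the round has mean at least $p-\Delta$, and the overall mean never exceeds $p$. Hence the average of $x'-y'$ is at most $2\Delta$ in each of the four stages.

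Let $f(u)$ be the mean input value of column $u$. Every output of the column differs from every input by at most the sum of $x'-y'$ over its twelve butterflies. This sum averages at most $24\Delta$ over the columns. Since $e$ is 1-Lipschitz in each argument, \eqref{eq:spread} for the fourth stage gives
\[
\E_{s,v}\,e\big(f(0,v),f(1,\pi_s(v))\big)\le16\Delta+48\Delta.
\]
Let $p_0,p_1$ be the means of $f$ on the two halves. By expansion, the left side is at least
\begin{multline*}
e(p_0,p_1)-2\omega\sqrt{p_0(1-p_0)p_1(1-p_1)}\\
\ge(1-\omega)\,e(p_0,p_1)\ge2(1-\omega)\,p(1-p).
\end{multline*}
Thus $\Delta\ge p(1-p)/300$. Applying $2\sqrt u=1+u-(1-\sqrt u)^2$ to $u=p_j'/p$ gives
\begin{equation}\label{eq:contract}
\frac1{16}\sum_j\sqrt{p_j'}\le\Big(1-\frac{(1-p)^2}{32\cdot600^2}\Big)\sqrt p,
\end{equation}
which also holds for $p=0$.

\paragraph*{All Rounds}
Let $p_Z,p_K$ be the means for the two parameters. Every source has $\min(Z,K)\le2^{-1/2}$, so
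\[
\min(p_Z,p_K)\le\big(1+\psi(2^{-1/2})\big)/2<0.93.
\]
By \eqref{eq:contract} and Cauchy-Schwarz, each round multiplies the average of $(p_Zp_K)^{1/4}$ by at most an absolute constant below 1. The remaining steps do not increase this average, by concavity. For some $\kappa'>0$, we therefore have
\[
\sum_i\big(\psi(Z_i)\psi(K_i)\big)^{1/4}=O(n^{1-\kappa'}).
\]
Since $\max(Z_i,K_i)\ge1/2$, each $i\in\mathcal N$ has $\psi(Z_i)\psi(K_i)\ge n^{-\kappa}/2$. The choice $\kappa=4\kappa'/5$ proves the theorem.
\end{proof}

\section{TSA Encoding with Any Interleaver}\label{sec:tsa}

Consider a discrete memoryless broadcast channel $P_{Y_1Y_2|X}$ with input $X=g(U,V)$. The TSA encoder~\cite{RK24} alternately generates length-$n$ words for $U$ and for $V$. Each $U$-word overlaps the preceding $V$-word in $n_1=\alpha n$ positions, and the following one in $n-n_1$ positions.

We write $\preceq$ for stochastic degradedness. The condition below must cover all interleavers, so it is stronger than the averaged one in~\cite{RK24}. It holds for the Blackwell channel with $U=Y_1$ and $V=Y_2$.

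\begin{thm}\label{thm:tsa}
Let $U,V$ be binary, with $I(U;Y_1)>0$, $I(V;Y_2)>0$, $P_{V|U}\preceq P_{Y_1|U}$ and $P_{U|V}\preceq P_{Y_2|V}$. Let $\rho,\beta>0$ and $\rho+\beta<1/4$. There is a transform, depending only on $n,\rho,\beta$, such that for every shift and every choice of interleavers, TSA coding with $B$ words per receiver achieves
\begin{align*}
R_1&\ge I(U;Y_1)-\alpha I(U;V)-O(n^{-\rho}+1/B),\\
R_2&\ge I(V;Y_2)-(1-\alpha)I(U;V)-O(n^{-\rho}+1/B)
\end{align*}
with average error probability $O(B2^{-n^\beta})$ and $O(n\log n)$ operations per word. The rates account for a short final phase that carries side bits.
\end{thm}

\begin{proof}
We use the standard scheme of~\cite{KU10,HY13,GAG15}. Apply Theorem~\ref{thm:main} with $\delta=2^{-n^{\beta'}}$, where $\beta<\beta'<1/4-\rho$. We describe receiver 1; receiver 2 is symmetric.

\paragraph*{Code Construction}
For each word, let $\mathcal L_e,\mathcal H_e,\mathcal N_e$ be the index sets of the encoder's interleaved string of $W_{[0]}$ and $W_{[1]}$. Let $\mathcal L_d$ be the set $\mathcal L$ for $n$ copies of $(U;Y_1)$. Degradedness gives $\mathcal L_e\subseteq\mathcal L_d$. The data set is $\mathcal H_e\cap\mathcal L_d$. By \eqref{eq:count}, its size is at least
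\[
|\mathcal H_e|+|\mathcal L_d|-n\ge n\big(I(U;Y_1)-\alpha I(U;V)\big)-O(n^{1-\rho}).
\]

\paragraph*{Encoding}
Place uniform shared frozen bits in $\mathcal H_e\setminus\mathcal L_d$. Sample the bits outside $\mathcal H_e$ from their SC posteriors. At the two ends of the transmission, sample the symbols that belong to no word from their target conditional distributions.

The bits outside $\mathcal H_e\cup\mathcal L_d$ lie in $\mathcal N_e$. Send them afterwards with an ordinary polar code of fixed positive rate and length $\Theta(n^{1-\rho})$. Its error probability is $O(2^{-n^{1/4}})$~\cite{AT09}. The whole transmission takes at most $(B+1)n+O(Bn^{1-\rho})$ channel uses.

\paragraph*{Decoding}
The receiver now knows all bits outside $\mathcal L_d$, and it estimates the others by SC decoding.

\paragraph*{Analysis}
If all bits were sampled from their posteriors, the pairs $(U_t,V_t)$ would be independent with distribution $P_{UV}$. Each word would then be decoded wrongly with probability at most $n\delta/2$. Replacing the posterior of bit $i\in\mathcal H_e$ by the uniform distribution costs $K_i/2\le\delta/2$ in total variation. Summing over all $2B$ words gives an error probability of at most $2Bn\delta+O(B2^{-n^{1/4}})$. Some fixed choice of the frozen bits does at least as well.
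\end{proof}

\section{Conclusions}\label{sec:concl}

A polar transform need not be adapted to the channels, or randomized, to polarize at polynomial speed. One kernel and one wiring give any scaling exponent above 4 for all strings of independent binary sources, including those of TSA coding under any interleaver. An explicit rewiring of Ar{\i}kan's butterflies gives a finite exponent, which the original wiring lacks.

The best exponent of a fixed recursive transform with bounded kernel size lies between 2 and 4, and its value remains open. It would also be useful to construct the kernel, wiring and index sets of Theorem~\ref{thm:main} efficiently, and to find a $2\times2$ wiring with a practical exponent.

\end{document}
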